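# THE COMPLEXITY OF EXACT MESHES IN COMPLEMENTARY PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the complementary linear programming problem with integer data

$$P:\quad \text{maximize } z=c^Tx\quad \text{subject to}\quad Ax=b,\ \ x\ge 0,\ \ x_px_q=0\ \text{ for }(x_p,x_q)\in C,$$

and suppose that it has an optimal solution. A positive integer $N$ is called an *exact mesh* if $Nx$ is integral for some optimal solution $x$. Ibaraki's cutting plane method relies on such an $N$ to guarantee an exact optimum. Since any exact mesh will do, however large, finding one might be easier than solving $P$.

It is proved that, when $N$ is written in binary, the two tasks are polynomially equivalent. The same holds for linear complementarity problems with P-matrices and for bimatrix games. In particular, it is PPAD-hard to find any common multiple of the denominators of some Nash equilibrium.

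If all minors of $A$ are at most $D$ in absolute value, then $\mathrm{lcm}(1,\dots,D)$ is an exact mesh. For $D\ge3$ it is shown to be NP-hard to find an exact mesh that is not a multiple of this number. Finally, assume that for some $\gamma>0$ satisfiability needs circuits of size $2^{n^\gamma}$ at every large length $n$. Then polynomial-size circuits can produce straight-line programs for exact meshes if and only if factorials are ultimately easy in the sense of Shub and Smale.

## 1. Introduction

Ibaraki [9] gave a finite cutting plane method that finds the best point of a bounded complementary program on the mesh $\Delta Z^n$. He observed that, when there are no convex constraints, a suitable $\Delta$ makes this point truly optimal. He also remarked that such a $\Delta$ is not easy to calculate, apart from cases like that of a unimodular matrix [9, Section 10].

This paper asks how much of the work is hidden in that calculation. Is it easier to name a mesh that contains a solution than to find a solution?

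For a particular problem it can be much easier. The maximum stable set problem is a complementary program with constraints $0\le x_i\le1$ and one complementary pair for each edge. It is NP-hard, although $\Delta=1$ always works.

There are also obstacles to a general hardness proof. If a reduction encodes its answer in one of a few possible denominators, an algorithm can return their product and reveal nothing. If it uses exponentially many possible denominators, reading off the answer appears to require factoring. When there are several solutions, as in a game, different questions may be answered with reference to different solutions.

We overcome these obstacles by attaching to the problem a variable whose value is $1/\Phi(w)$. Here $w$ records which member of each complementary pair vanishes. The integer $\Phi(w)$ is designed so that any positive multiple of it yields a short list containing $w$, without factoring. Sections 3–6 use this to show that finding a mesh is as hard as finding a solution for complementary linear programs, P-matrix complementarity problems and bimatrix games. Each reduction is deterministic and asks for just one mesh. Sections 8 and 9 treat bounded minors and, under a hardness assumption, meshes given in compressed form.

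The closest earlier work concerns the size and structure of denominators. Appa and Kotnyek [2] and Ekbatani, Natura and Végh [7] characterize the meshes that contain all vertices of a polyhedron as its right-hand side varies. Orzech and Rinard [13] bound the least common denominators of Nash equilibria. These results do not say whether some sufficient denominator for a given instance can be found quickly, and we know of no earlier hardness result for that task. The techniques borrowed from complexity theory are credited where they are used.

A *complementary linear programming* (CLP) *problem* will be written as

$$(1)\qquad \begin{aligned}P:\quad &\text{maximize}\quad z=c^Tx\\ &\text{subject to}\quad Ax=b,\quad x\ge0,\\ &\phantom{\text{subject to}}\quad x_{p_i}x_{q_i}=0,\quad i=1,\dots,k,\end{aligned}$$

where $A,b,c$ are integral. Slack variables bring the form used in [9] to (1). As there, a variable may occur in several pairs, and $F(P)$ and $O(P)$ denote the sets of feasible and optimal solutions. The binary length of the given problem is denoted by $L$.

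## 2. Exact Meshes

Let $F_\Delta(P)=F(P)\cap\Delta Z^n$. A point that maximizes $z$ over this set is *$\Delta$-mesh optimal*. The condition on $\Delta$ required in [9] is

$$(2)\qquad F_\Delta(P)\cap O(P)\ne\emptyset .$$

If $b\neq0$, then (2) forces $\Delta$ to be rational. If it holds for $\Delta=a/N$, with $a$ and $N$ positive integers, it holds for $1/N$. We therefore call a positive integer $N$ an *exact mesh* of $P$ if (2) holds for $\Delta=1/N$. Every positive multiple of an exact mesh is exact.

An algorithm for finding exact meshes is required to work only when $O(P)\neq\emptyset$. Until Section 9, its output is written in binary.

For a *pattern* $w\in\{0,1\}^k$, let $P_w$ be the linear program obtained by replacing the $i$-th complementarity condition with

$$(3)\qquad x_{p_i}=0\ \text{ if } w_i=0,\qquad x_{q_i}=0\ \text{ if } w_i=1 .$$

The sets $F(P_w)$ are faces of $\{x\ge0: Ax=b\}$, and their union is $F(P)$. Hence an optimum, if there is one, is attained at a vertex of this polyhedron.

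Suppose that all minors of $A$ have absolute value at most the positive integer $D$. By Cramer's rule, some integer between $1$ and $D$ is an exact mesh. Therefore so is

$$(4)\qquad \Lambda_D=\mathrm{lcm}(1,2,\dots,D).$$

This number has $\Theta(D)$ digits, and $D$ can be exponential in $L$.

A rational solution immediately gives an exact mesh, namely the product of its denominators. In each equivalence below, only the opposite direction needs proof.

## 3. Recovery of a Pattern from a Multiple of its Code

We use the randomness extractor of Guruswami, Umans and Vadhan, in the case where half of the entropy is extracted.

**Theorem 1** [8]: Let $s\ge1$ and $k\ge2s$ be integers, and let $0<\varepsilon<1$. There is a map

$$E:\{0,1\}^k\times\{0,1\}^{d}\to\{1,\dots,2^s\},\qquad d=O(\log (k/\varepsilon)),$$

computable uniformly in time polynomial in $k$ and $\log(1/\varepsilon)$, with the following property. Let the random vector $X$ take no value with probability greater than $4^{-s}$, and let $Y$ be uniform and independent of $X$. Then, for every $T\subset\{1,\dots,2^s\}$,

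$$\bigl|\Pr(E(X,Y)\in T)-|T|/2^s\bigr|\le\varepsilon .$$

Fix $k$. For $1\le s\le k/2$, let $E_s$ be this map with $\varepsilon=1/(5s)$. Its second argument has only polynomially many values in $k$. Let $w^{(j)}$ be the vector obtained from $w$ by setting all components after the $j$-th to zero. Define the *code* of $w$ by

$$(5)\qquad \Phi(w)=\prod_{1\le s\le k/2}\ \prod_{j=1}^k\ \prod_y E_s(w^{(j)},y).$$

There are polynomially many factors, each at most $2^k$. Thus $\Phi$ is computable in polynomial time.

**Theorem 2:** Given $k$ and a positive integer $N$, one can compute, in time polynomial in $k$ and $\log N$, a list containing every $w\in\{0,1\}^k$ for which $\Phi(w)$ divides $N$.

**Proof:** Let $N$ have $\ell$ binary digits, and let $s$ be the least positive integer with $2^s\ge4s\ell$. Minimality gives $2^s<8s\ell$, so $2^s=O(\ell\log 2\ell)$. If $2s>k$, we list all $2^k<4^s$ patterns. Assume from now on that $2s\le k$.

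By trial division, compute

$$T=\{a: 1\le a\le2^s,\ a\mid N\}.$$

Write $\pi(x)$ for the number of primes up to $x$. Chebyshev's inequalities $2^m\le\binom{2m}{m}\le(2m)^{\pi(2m)}$ give $\pi(2^s)\ge2^s/(2s)$. At most $\ell\le2^s/(4s)$ primes divide $N$. Hence

$$(6)\qquad |T|/2^s\le1-\frac1{4s}.$$

Say that $v\in\{0,1\}^k$ *passes* if $E_s(v,y)\in T$ for all $y$. Fewer than $4^s$ vectors pass. Otherwise we could take $X$ uniform on them, and Theorem 1 and (6) would give

$$1=\Pr(E_s(X,Y)\in T)\le1-\frac1{4s}+\frac1{5s}<1 .$$

Let $W_0$ consist of the empty string. For $j=1,\dots,k$, extend each string of $W_{j-1}$ by one bit in both ways. Let $W_j$ consist of those extensions that pass when padded with zeros to length $k$. Then $|W_j|<4^s$, so all these lists are computed in polynomial time.

If $\Phi(w)\mid N$, every factor in (5) divides $N$. Thus every $w^{(j)}$ passes, and induction on $j$ shows that $w\in W_k$. QED.

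The use of extractors as codes for list decoding was developed by Ta-Shma and Zuckerman [16]. In (5), the prefixes make the search efficient, and the product over $s$ lets a single code serve for multiples of every length. Lattice methods can also find divisors without factoring [3], but they restrict the length of $N$.

## 4. Exact Meshes for CLP Problems

We next make the output of a circuit appear as a denominator. All variables introduced in this section are nonnegative.

A bit $g$ is represented by two variables satisfying

$$(7)\qquad g^0+g^1=1,\qquad g^0g^1=0 .$$

Its value is $g^1$. Take a Boolean circuit of NOR gates, and represent each input and each gate in this way. For a gate $g$ with inputs $f$ and $\bar f$, introduce two further variables $e,\bar e$ and require

$$(8)\qquad e+\bar e-g^0=0,\qquad g^1f^1=g^1\bar f^1=ef^0=\bar e\bar f^0=0 .$$

Let the circuit have inputs $w_1,\dots,w_k$ and outputs $\beta_1,\dots,\beta_r$. Given nonnegative integers $a_1,\dots,a_r$, add variables $t,u_i,\bar u_i$ and the constraints

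$$(9)\qquad u_i+\bar u_i-t=0,\qquad u_i\beta_i^0=\bar u_i\beta_i^1=0,\qquad i=1,\dots,r,$$

$$(10)\qquad t+\sum_{i=1}^r a_iu_i=1 .$$

**Theorem 3:** The system (7)–(10) has a solution for every input $w\in\{0,1\}^k$. Every solution with input $w$ satisfies

$$(11)\qquad t=\Bigl(1+\sum_i a_i\beta_i(w)\Bigr)^{-1}.$$

All minors of the coefficient matrix of its linear equations have absolute value at most $1+\sum_i a_i$.

**Proof:** If $g^1=1$, then (8) forces both inputs of $g$ to be $0$. If $g^0=1$, one of $e,\bar e$ is positive, which forces the corresponding input to be $1$. Conversely, (8) can be satisfied whenever $g$ is the NOR of its inputs. Thus (7) and (8) describe exactly the evaluation of the circuit.

Condition (9) says that $u_i=\beta_i(w)t$ and $\bar u_i=t-u_i$. Then (10) is equivalent to (11).

Without row (10), the matrix is block diagonal. In a block belonging to an input or a gate, each column has at most one $1$, at most one $-1$ and no other nonzero entry. The block belonging to (9) is $(I,I,-\mathbf 1)$. All these blocks are totally unimodular. Hence a minor that avoids row (10) is $0$ or $\pm1$. Expanding any other minor along row (10) gives the stated bound. QED.

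**Theorem 4:** From a CLP problem $P$ with $O(P)\neq\emptyset$, one can construct in polynomial time a CLP problem $P^*$ with these properties.

(a) $F(P^*)$ projects onto $F(P)$, and the objective function is unchanged.

(b) From any $N$ with $F_{1/N}(P^*)\ne\emptyset$, one can compute, in time polynomial in $L$ and $\log N$, a feasible solution of $P$ whose value is at least the $(1/N)$-mesh optimal value of $P^*$.

In particular, any exact mesh of $P^*$ yields an optimal solution of $P$, and finding exact meshes is NP-hard.

**Proof:** Construct a circuit for the binary digits of $\Phi(w)-1$, and apply Theorem 3 with $a_i=2^{i-1}$. Adjoin the resulting system to $P$, together with

$$x_{p_i}w_i^0=x_{q_i}w_i^1=0,\qquad i=1,\dots,k .$$

Call the new problem $P^*$. A pair $(x,w)$ extends to a feasible solution of $P^*$ exactly when $x\in F(P_w)$, and then $t=1/\Phi(w)$. This proves (a).

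Now take any point of $F_{1/N}(P^*)$. Since $Nt$ is an integer, its pattern satisfies $\Phi(w)\mid N$ and belongs to the list of Theorem 2. Solve $P_w$ for each listed pattern. Each of these linear programs is infeasible or has an optimum, because $O(P)\ne\emptyset$. The best solution found satisfies (b).

NP-hardness follows by taking for $P$ the stable set problem of Section 1. QED.

## 5. Exact Meshes for Linear Complementarity Problems

For an integer $n\times n$ matrix $M$ and an integer vector $q$, the problem LCP$(M,q)$ asks for $x$ such that

$$(12)\qquad x\ge0,\qquad v=Mx+q\ge0,\qquad x^Tv=0 .$$

Here $N$ is an exact mesh if $Nx$ is integral for some solution $x$. A *P-matrix* is a square matrix whose principal minors are all positive. For such a matrix, (12) has exactly one solution for every $q$ [6].

The construction of Section 4 does not preserve the form (12), so we need a second one. We write $y\perp f$ for $y\ge0$, $f\ge0$, $yf=0$. Note that $y\perp y-f$ means $y=\max(0,f)$. This way of simulating circuits is standard; see, for example, [11].

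**Theorem 5:** From $(M,q)$ one can construct in polynomial time integer data $(M^*,q^*)$ with these properties.

(a) If $M$ is a P-matrix, so is $M^*$.

(b) From any exact mesh $N$ of LCP$(M^*,q^*)$, one can compute a solution of LCP$(M,q)$ in time polynomial in $L$ and $\log N$.

Hence, for P-matrices, finding an exact mesh and finding the solution are polynomially equivalent.

**Proof:** We begin with the usual lexicographic perturbation. Use Hadamard's inequality to obtain an integer $H\geq1$, of polynomial length, that bounds the absolute values of all minors of $(I,-M,q)$. Put

$$K=H+1,\qquad q'=K^nq+(K^{n-1},\dots,K,1)^T .$$

Let $B$ be a nonsingular matrix formed from $n$ columns of $(I,-M)$. By Cramer's rule,

$$\det(B)\,(B^{-1}q')_i=\sum_{j=0}^n\alpha_jK^j,$$

where the $\alpha_j$ are integers, $|\alpha_j|\le H$, and $\alpha_n=\det(B)(B^{-1}q)_i$. They are not all zero, since $B^{-1}$ has no zero row. As $H(1+K+\dots+K^{j-1})<K^j$, the sum has the sign of its highest nonzero coefficient. Consequently

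$$(13)\qquad 1/H\le|(B^{-1}q')_i|\le K^{n+1}\quad\text{for all } i,$$

$$(14)\qquad B^{-1}q'>0\ \Rightarrow\ B^{-1}q\ge0 .$$

For $w\in\{0,1\}^n$, let the $i$-th column of $B(w)$ be that of $I$ if $w_i=1$, and that of $-M$ otherwise.

Consider a solution $(v,x)$ of LCP$(M,q')$. At most $n$ of its components are positive, and $q'$ lies in the span of their columns. If this span had dimension less than $n$, we could choose a basis of it among those columns and extend it by unit columns. That would give a matrix $B$ for which $B^{-1}q'$ has a zero component, contrary to (13). Thus the columns form a nonsingular matrix $B(w)$, where $w_i=1$ exactly when $x_i=0$. By (13), every positive $x_i$ is at least $1/H$. By (14), $B(w)$ also gives a solution of LCP$(M,q)$.

We now enlarge LCP$(M,q')$. First add

$$(15)\qquad w_i\perp w_i+Hx_i-1,\qquad i=1,\dots,n .$$

Then $w_i=\max(0,1-Hx_i)$, so $w$ is the binary vector just described. Next take a NOR circuit with these inputs whose outputs $\beta_1,\dots,\beta_r$ are the binary digits of $\Phi(w)-1$. For each gate $g$ with inputs $f,\bar f$, add

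$$(16)\qquad g\perp g+f+\bar f-1 .$$

This makes $g$ the NOR of $f$ and $\bar f$. Finally add

$$(17)\qquad u_i\perp u_i-t+1-\beta_i\quad(i=1,\dots,r),\qquad t\perp t+\sum_i2^{i-1}u_i-1 .$$

The result is LCP$(M^*,q^*)$.

In (17) we have $u_i=\max(0,t-1+\beta_i)$. If $t=0$, all $u_i$ vanish and the last inequality fails. Hence $t>0$ and $t+\sum_i2^{i-1}u_i=1$. It follows that $t\le1$, that $u_i=\beta_it$, and that

$$(18)\qquad t=1/\Phi(w).$$

Given an exact mesh $N$, Theorem 2 therefore lists the vector $w$ of some solution. For each listed vector, test whether $B(w)$ is nonsingular and $B(w)^{-1}q\ge0$. At least one vector succeeds, and any that succeeds gives a solution of LCP$(M,q)$. This proves (b).

Order the variables as they were introduced, with each gate after its inputs. Then $M^*$ is block lower triangular. Its diagonal blocks are $M$, some $1\times1$ blocks equal to $1$, and

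$$(19)\qquad G=\begin{pmatrix}I&-\mathbf 1\\ a^T&1\end{pmatrix},\qquad a_i=2^{i-1}.$$

A principal minor of $G$ equals $1$ if it omits the last index. If it uses the last index and a set $J$ of the others, it equals $1+\sum_{i\in J}a_i$. Thus $G$ is a P-matrix. Every principal minor of $M^*$ is a product of principal minors of its diagonal blocks, and (a) follows. QED.

## 6. Exact Meshes for Bimatrix Games

An exact mesh of a bimatrix game is a common multiple of the denominators of the probabilities in some Nash equilibrium.

We use the passage from an LCP to a game found in [1], [11], together with the imitation games of [10]. That passage divides a solution by one plus the sum of its components, which could destroy the denominator (18). We prevent this by making the sum a fixed integer.

**Theorem 6:** From a bimatrix game with rational payoffs one can construct in polynomial time a second bimatrix game with the following property. From any exact mesh $N$ of the second game, a Nash equilibrium of the first can be computed in time polynomial in $L$ and $\log N$. Hence finding an exact mesh of a bimatrix game is PPAD-hard.

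**Proof:** We may assume that the payoff matrices $R,S$ have positive integer entries. Use the standard symmetrization

$$V=\begin{pmatrix}0&R\\S^T&0\end{pmatrix},\qquad M=\theta\,\mathbf 1\mathbf 1^T-V,$$

where the integer $\theta$ exceeds every entry of $V$.

Let $x=(x^1,x^2)$ solve LCP$(M,-\mathbf 1)$. Then $x\neq0$, and $Vx=(Rx^2,S^Tx^1)$ attains its largest component at every index in the support of $x$. If $x^1=0$, that largest component would be $0$, although $Rx^2>0$. Thus $x^1\ne0$, and likewise $x^2\ne0$. After normalization, $x^1$ and $x^2$ are best responses to each other. It is therefore enough to solve LCP$(M,-\mathbf 1)$.

Apply the construction of Theorem 5 to this problem. In any solution of LCP$(M^*,q^*)$, the original variables are at most $K^{n+1}$ by (13), and the added variables are at most $1$. Let $U$ be $K^{n+1}$ times the number of variables. Add one more variable $\rho$, with

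$$\rho\perp\rho+(\text{sum of the other variables})-U .$$

Call the result LCP$(M^\circ,q^\circ)$. Each of its solutions $\zeta$ restricts to a solution of LCP$(M^*,q^*)$ and satisfies

$$(20)\qquad \mathbf 1^T\zeta=U .$$

We claim that

$$(21)\qquad \text{for every nonzero }\xi\ge0\text{ there is an }i\text{ with }\xi_i>0\text{ and }(M^\circ\xi)_i>0 .$$

The positive matrix $M$ and the blocks equal to $1$ have this property. So does $G$: use its last index if the last component is positive, and any index in the support otherwise. Since $M^\circ$ is block lower triangular, (21) follows by looking at the first block in which $\xi$ is nonzero.

The second game has payoff matrices $-\Gamma$ and $I$, where

$$\Gamma=\begin{pmatrix}M^\circ&q^\circ\\0&0\end{pmatrix}.$$

Let $(\eta,y)$ be any equilibrium. Every index in the support of $y$ maximizes $\eta_i$, and hence lies in the support of $\eta$. It therefore minimizes $(\Gamma y)_i$. Denote this minimum by $\mu$. The last row of $\Gamma$ shows that $\mu\le0$.

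Write $y=(\xi,\tau)$. If $\tau=0$, then $\xi\neq0$ and $(M^\circ\xi)_i=\mu\le0$ on the support of $\xi$, contrary to (21). Thus $\tau>0$ and $\mu=0$. This says that $\zeta=\xi/\tau$ solves LCP$(M^\circ,q^\circ)$. From (20) and $\mathbf 1^Ty=1$ we obtain

$$\tau=\frac1{U+1},\qquad \zeta=(U+1)\xi .$$

If $Ny$ is integral, so is $N\zeta$. Hence every exact mesh of the second game is an exact mesh of LCP$(M^*,q^*)$, and Theorem 5(b) applies.

The last assertion follows because finding a Nash equilibrium of a bimatrix game is PPAD-complete [5]. QED.

## 7. Example

Consider the problem

$$\text{maximize } 3x_1+2x_2+2x_3\quad\text{subject to}\quad 0\le x_i\le1,\quad x_1x_2=0,\quad x_3x_1=0 .$$

It has the exact mesh $N=1$, which tells us nothing about its solution. Form $P^*$ as in Theorem 4, but for illustration use the simple code $1+w_1+2w_2$ in place of $\Phi(w)$. Table 1 shows the four patterns.

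Table 1. Patterns and their denominators.

| $w$ | variables set to $0$ | optimal $x$ of $P_w$ | $z$ | $t$ |
|---|---|---|---|---|
| $(0,0)$ | $x_1,x_3$ | $(0,1,0)$ | $2$ | $1$ |
| $(1,0)$ | $x_2,x_3$ | $(1,0,0)$ | $3$ | $1/2$ |
| $(0,1)$ | $x_1$ | $(0,1,1)$ | $4$ | $1/3$ |
| $(1,1)$ | $x_1,x_2$ | $(0,0,1)$ | $2$ | $1/4$ |

The exact meshes of $P^*$ are the multiples of $3$. The answer $N=3$ leaves only the first and third patterns to be examined. The answer $N=12$ leaves all four.

With $k$ pairs and this simple code, an answer that excludes no pattern must be a multiple of $\Lambda_{2^k}$, so it has exponentially many digits. To use a shorter answer, however, we would have to find its divisors up to $2^k$. The code (5) removes the need for that search.

## 8. Problems with Bounded Minors

We return to CLP problems whose minors are bounded by $D\ge3$. Some exact mesh is at most $D$, while the evident one is $\Lambda_D>D$. One might hope to discard at least a few of the factors of $\Lambda_D$. The next theorem shows that even this is hard.

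**Theorem 7:** There is a deterministic procedure that takes a Boolean circuit $\varphi$ of description length $n$ and an integer $D\ge3$, and asks an oracle for exact meshes, with these properties.

(a) Each question is a CLP problem that has an optimal solution, has length polynomial in $n$ and $\log D$, and has all minors at most $D$ in absolute value.

(b) An answer $N$ is used only in tests "$d\mid N$" with $d\le D$. Counting each test as one step, the procedure runs in time polynomial in $n$ and $D$.

(c) The procedure either decides whether $\varphi$ is satisfiable, or receives an answer divisible by $\Lambda_D$.

**Proof:** Let $\varphi$ have $k$ inputs. Let $w^*$ be the unique maximizer over $\{0,1\}^k$ of

$$(22)\qquad 2^k\varphi(w)+\sum_{i=1}^k2^{k-i}w_i .$$

Then $\varphi$ is satisfiable if and only if $\varphi(w^*)=1$. We shall maintain a list containing a prefix of $w^*$.

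Let $W$ be a set of binary strings of a common length $j\le k$, read as integers, with $2D^2<|W|\le4D^2$. We first find a function

$$(23)\qquad h(u)=1+\bigl(((\alpha u+\beta)\bmod p)\bmod D\bigr),\qquad 0\le\alpha,\beta<p,$$

that maps $W$ onto $\{1,\dots,D\}$.

The product of the positive differences of elements of $W$ has fewer than $k|W|^2$ prime factors. Hence, among the first $D+k|W|^2$ primes, there is a prime $p>D$ modulo which the elements of $W$ are distinct. This $p$ is bounded by a polynomial in $k$ and $D$.

For independent uniform $\alpha,\beta$, the values $h(u)$, $u\in W$, are pairwise independent. Each equals a given $d\le D$ with probability $\delta\geq\lfloor p/D\rfloor/p\ge1/(2D)$. The number of $u$ with $h(u)=d$ has mean $|W|\delta$ and variance at most $|W|\delta$. By Chebyshev's inequality, it is zero with probability at most

$$\frac{2D}{|W|}<\frac1D .$$

Thus some pair $(\alpha,\beta)$ makes $h$ onto. We find one by trying all $p^2$ pairs.

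Next put $r=\lfloor\log_2D\rfloor$ and take the weights

$$1,\ 2,\ \dots,\ 2^{r-1},\ D-2^r .$$

Their sum is $D-1$. Every integer from $0$ to $D-1$ is a subset sum: use the last weight if the integer is at least $2^r$, and write the remainder in binary. So a circuit of size polynomial in $n$ and $\log D$ can compute $\varphi(w)$ and select weights whose sum is $h(w_1\cdots w_j)-1$.

Apply Theorem 3 to this circuit, with the selection bits as its outputs, and use (22) as the objective function. The resulting problem $P(j,h)$ satisfies (a). All its optimal solutions have $w=w^*$. By (11), each of its exact meshes $N$ satisfies

$$(24)\qquad h(w_1^*\cdots w_j^*)\mid N .$$

The procedure is as follows.

*Step 1:* Let $j=0$, and let $W$ consist of the empty string.

*Step 2:* If $j=k$, report whether some member of $W$ satisfies $\varphi$, and stop. Otherwise increase $j$ by $1$ and replace each member of $W$ by its two extensions.

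*Step 3:* If $|W|\le2D^2$, go to Step 2. Otherwise find $h$ as above, and obtain an exact mesh $N$ of $P(j,h)$. If every $d\le D$ divides $N$, stop. If not, delete from $W$ every $u$ with $h(u)\nmid N$, and repeat Step 3.

By (24), the prefix of $w^*$ is never deleted, so the report in Step 2 is correct. Since $h$ is onto, each answer that does not stop the procedure deletes at least one string. The list never has more than $4D^2$ members, and at most $2kD^2$ questions are asked. This proves (b) and (c). QED.

Pruning a list while protecting the largest witness goes back to Ogiwara and Watanabe [12]. Related arguments, in which ruling out some possible answers suffices to solve a hard problem, appear in [4], [15].

Theorem 7 shows that, for every fixed $D\ge3$, finding an exact mesh not divisible by $\Lambda_D$ is NP-hard under Turing reductions.

The conclusion persists when $\Lambda_D$ is far longer than the problem. Fix a constant $\kappa$. Suppose that an algorithm, given $P$ and a bound $D\ge\max(3,L^\kappa)$ on its minors, finds such a mesh in time polynomial in $L$ and $D$. By (a), taking $D$ to be a sufficiently high power of $n$ makes every question admissible for this algorithm. By (b) and (c), it would follow that $\mathrm P=\mathrm{NP}$.

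## 9. Relation between Exact Meshes and Factorials

An exact mesh with exponentially many digits might still have a short description. A *straight-line program* for $N$ is a sequence of integers that starts with $1$ and ends with $N$, in which each later term is specified as the sum, difference or product of two earlier terms, possibly equal.

Following Shub and Smale [14], factorials are *ultimately easy* if there are nonzero integers $m_k$ such that $m_k\,k!$ has a straight-line program of length $(\log k)^{O(1)}$. They proved that $\mathrm P\ne\mathrm{NP}$ over the complex numbers if factorials are not ultimately easy. The question appears to remain open; see [17] for subexponential programs.

We use the following unproved hypothesis.

(H) There is a $\gamma>0$ such that, for every sufficiently large $n$, any Boolean circuit deciding satisfiability of circuits of description length $n$ has size at least $2^{n^\gamma}$.

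**Theorem 8:** Consider these two statements.

(i) Some polynomial-size family of Boolean circuits maps each CLP problem having an optimal solution to a straight-line program for one of its exact meshes.

(ii) Factorials are ultimately easy.

Then (ii) implies (i). Under (H), the two statements are equivalent.

**Proof:** Assume (ii). By Hadamard's inequality, the minors of all problems of length $L$ are bounded by one integer $k=2^{L^{O(1)}}$. By (4), $(m_k\,k!)^2$ is an exact mesh of all those that have optimal solutions. A circuit that ignores its input and prints a program for this number proves (i).

Now assume (i) and (H), where we may take $\gamma\le1$. For large $n$, put

$$s=\lceil n^{\gamma/2}\rceil,\qquad D=2^s .$$

Run the procedure of Theorem 7 with the circuits of (i) as its oracle. The questions have length $n^{O(1)}$, and so do the programs returned. We can test $d\mid N$ by evaluating a program modulo $d$.

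Suppose that the procedure reached a decision for every $\varphi$ of description length $n$. Then satisfiability at this length would have a Boolean circuit of size $(nD)^{O(1)}=2^{O(n^{\gamma/2})}$. For large $n$ this contradicts (H).

Hence, for every large $n$, some answer is a program of length $n^{O(1)}$ for a positive multiple $N_n$ of $\Lambda_D$. Each of $1,\dots,D$ divides $N_n$, so $D!$ divides $N_n^{D}$. This power costs only $s$ further squarings.

Given a large $k$, choose $n=\lceil(\log_2k)^{2/\gamma}\rceil$. Then $D\ge k$, and we have a program of length $(\log k)^{O(1)}$ for a nonzero multiple of $k!$. QED.

Under (H), therefore, if exact meshes can be produced efficiently in this compressed form at all, there are short programs for them that depend only on the length of the problem.

## 10. Discussion

The difficulty noted in [9] cannot be removed by a polynomial-time rule for writing down $\Delta$, unless $\mathrm P=\mathrm{NP}$. Theorem 4(b) extends this conclusion to approximate meshes. A polynomial-time rule whose mesh optimum is always within a given error of the true optimum yields a polynomial-time algorithm with the same error. Exact meshes remain easy to find when a polynomial bound on the minors is known, by (4), and when there are $O(\log L)$ complementary pairs, by enumeration.

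Convex constraints on $x$ do not interfere with the construction of Section 4. For a complementary convex program, any exact mesh of the enlarged problem, if one exists, reduces the search to a list of ordinary convex programs. The length of the list is polynomial in $k$ and $\log N$.

Theorems 7 and 8 have been proved only for CLP problems. Their proofs use the objective function (22) to make every answer refer to the same pattern, and a game offers no such device. Whether Theorem 8 has an analogue for bimatrix games, under a corresponding hardness assumption for PPAD, is left open.
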